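\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\lam}{\bm{\lambda}}
\newcommand{\del}{\bm{\delta}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks[3]

\begin{document}
\title{A Short Convergence Proof for Perturbed Proximal Gradient ADMM via Dual Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Zhou, Shi, Guo, Cao and Abdel-Aty for Perturbed Proximal Gradient ADMM (PPG-ADMM).
Eliminating the dual variable turns the algorithm into a damped heavy-ball recursion for a quadratic penalty function.
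One inner product then produces a decreasing Lyapunov function that contains no multiplier and is a sum of nonnegative terms.
Both the $\epsilon$-AKKT and the $\epsilon$-KKT assertions of the theorem follow, for every starting point and every parameter choice originally allowed, and without coercivity.
We also show that the constant in the theorem cannot be independent of the perturbation parameter, and give an explicit rule that reaches an $\epsilon$-KKT point from a feasible start in $\mathcal{O}(1/\epsilon^3)$ iterations.
\end{abstract}

\section{Introduction}

The Alternating Direction Method of Multipliers (ADMM) is often applied to models that are neither convex nor smooth.
A basic model of this kind is
\begin{equation}\label{Problem}
\min_{\mb x,\mb z}\ F(\mb x)+H(\mb z),\quad s.t.\ \mb A\mb x+\mb B\mb z=\mb c,
\end{equation}
with $\mb A\in\mathbb R^{p\times n}$, $\mb B\in\mathbb R^{p\times m}$ and $\mb c\in\mathbb R^p$.
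Here $F=F^0+F^1$ and $H=H^0+H^1$, the terms $F^0,H^0$ are smooth, and $F^1,H^1$ are weakly convex.
Classical analyses need a smooth last block and a range inclusion between the constraint matrices \cite{wang2019}.
Zhou \emph{et al.} \cite{zhou2025} avoid both requirements with PPG-ADMM, which multiplies the dual variable by a factor $1-\rho\beta<1$ at each step.
Their main theorem gives approximate stationarity at the rate $\mathcal O(1/\sqrt K)$.

Their proof starts from a perturbed augmented Lagrangian.
This function rises during the dual step, so a second estimate, on successive differences, is added with a large weight.
The resulting Lyapunov function has indefinite terms, and a further argument is needed to bound it from below.
Both difficulties come from the multiplier, and we avoid them by removing it before estimating anything.
TABLE~\ref{table1} compares the two routes.
Our contributions are the following.

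\begin{table}[t]
\renewcommand\arraystretch{1.15}
\centering
\caption{Two Proofs of the Convergence Theorem.}\label{table1}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|c|c}
\toprule
 & Zhou \emph{et al.} \cite{zhou2025} & This paper\\
\midrule
Lyapunov function built on & Lagrangian & penalty function\\
Its variables & primal and dual & primal only\\
One-step relations & two, then combined & one\\
Its lower bound & via dual boundedness & $0$, by definition\\
Coercivity & assumed & not assumed\\
\bottomrule
\end{tabular}
\end{table}

\textbf{A Proof by Dual Elimination}.
The primal iterates satisfy an exact recursion \eqref{Recursion} in which no multiplier appears.
Pairing it with the current step gives the only descent inequality we need (Proposition~\ref{PropDescent}).
The full theorem of \cite{zhou2025} follows by summation (Theorem~\ref{MainTheorem}).
No result of \cite{zhou2025} is used.

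\textbf{Dependence on the Perturbation}.
The $\epsilon$-KKT assertion takes $\beta=1/K$, while its constants depend on $\beta$.
We prove it as stated, and show that it cannot be read as a uniform $\mathcal O(1/\epsilon^2)$ bound.
Our descent inequality also allows longer steps, which give an explicit $\mathcal O(1/\epsilon^3)$ bound.
These two supplements are not needed for the main proof.

\subsection*{Related Work}
Hajinezhad and Hong \cite{hajinezhad2019} use a perturbed dual step for nonconvex composite problems.
Related discounted updates for ADMM are studied by Yang \emph{et al.} \cite{yang2022} and by Kong and Monteiro \cite{kong2021}.
The analyses in \cite{hajinezhad2019,yang2022,zhou2025} add a weighted difference estimate to a Lagrangian estimate, a device found earlier in \cite{hong2016}.
The elementary inequalities in our Lemma~\ref{LemmaBlock} underlie those proofs as well.
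Our bound on the multipliers is the discounted-sum argument of \cite[Proposition 4]{yang2022}, with the Lyapunov function in place of compactness.

Eliminating a dual variable is a known idea.
Malitsky \cite{malitsky2017} uses it to rewrite the primal-dual hybrid gradient method for linearly constrained convex problems as a primal method.
Zuo, Osher and Li \cite{zuo2023} connect primal-dual iterations with the Hessian-damped dynamics introduced in \cite{alvarez2002}.
The sum of potential and kinetic energy is the usual Lyapunov function for the heavy-ball method \cite{polyak1964}, also in the nonconvex case \cite{ochs2014}.
Closest in spirit is the recent work of Tapia-Riera, Castera and Papadakis \cite{tapia2026} on the Chambolle--Pock method for weakly convex--strongly concave problems.
Their Lyapunov function is also built on the primal objective, but it retains the dual iterates, and their method has one primal block and no gradient step on a nonconvex term.
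What we add is the observation that dual elimination and the heavy-ball energy suffice for PPG-ADMM, including its Gauss--Seidel coupling, on the whole parameter range of \cite{zhou2025}.

\textbf{Notations:}
We write $\|\cdot\|$ for the Euclidean norm and the spectral norm.
For any symmetric matrix $\mb S$, definite or not, $\|\mb u\|_{\mb S}^2$ means $\langle\mb u,\mb S\mb u\rangle$.
The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order, $\diag$ forms a block diagonal matrix, and $[\mb x;\mb z]$ stacks two vectors.

\section{Preliminaries}
This section collects the facts about a single block that the proof uses.

\begin{definition}
(Smoothness): A function $h$ is $L$-smooth if it is differentiable and $\nabla h$ is $L$-Lipschitz.
\end{definition}
Integrating the gradient along a segment gives
\begin{equation}\label{Smooth}
h(y')\leqslant h(y)+\langle\nabla h(y),y'-y\rangle+\tfrac L2\|y'-y\|^2 .
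\end{equation}

\begin{definition}
(Weak Convexity and Proximal Operator): A proper closed function $h$ is $\gamma$-weakly convex, with $\gamma\geqslant0$, if $h+\frac\gamma2\|\cdot\|^2$ is convex.
For $\tau>\gamma$, the unique minimizer of $h+\frac\tau2\|\cdot-u\|^2$ is denoted by $\mathbf{prox}_h^\tau(u)$.
\end{definition}
For such $h$, the limiting subdifferential $\partial h(y)$ is the convex subdifferential of $h+\frac\gamma2\|\cdot\|^2$ at $y$, shifted by $-\gamma y$ \cite[8.8 and 8.12]{rockafellar1998}.
Hence $y=\mathbf{prox}_h^\tau(u)$ satisfies $\tau(u-y)\in\partial h(y)$.
Also, whenever $v\in\partial h(y)$, the value $h(y)$ is finite and, for all $y'$,
\begin{equation}\label{Weak}
h(y')\geqslant h(y)+\langle v,y'-y\rangle-\tfrac\gamma2\|y'-y\|^2 .
\end{equation}

\begin{lemma}\label{LemmaBlock}
Let $h=h^0+h^1$, where $h^0$ is $L$-smooth and $h^1$ is $\gamma$-weakly convex.
Let $g\in\nabla h^0(y^-)+\partial h^1(y)$ and $g^+\in\nabla h^0(y)+\partial h^1(y^+)$, and put $\delta=y-y^-$, $\delta^+=y^+-y$. Then
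\begin{subequations}
\begin{align}
\langle g^+,\delta^+\rangle&\geqslant h(y^+)-h(y)-\tfrac{L+\gamma}2\|\delta^+\|^2,\label{Block1}\\
\langle g^+\!-g,\delta^+\rangle&\geqslant\tfrac L2(\|\delta^+\|^2\!-\|\delta\|^2)-(L+\gamma)\|\delta^+\|^2.\label{Block2}
\end{align}
\end{subequations}
\end{lemma}
\begin{IEEEproof}
For \eqref{Block1}, combine \eqref{Smooth} for $h^0$ at $y$ with \eqref{Weak} for $h^1$ at $y^+$.
In \eqref{Block2}, the subgradients contribute at least $-\gamma\|\delta^+\|^2$, by \eqref{Weak} at $y$ and at $y^+$.
The gradients contribute at least $-L\|\delta\|\|\delta^+\|\geqslant-\frac L2(\|\delta\|^2+\|\delta^+\|^2)$.
\end{IEEEproof}

\section{Algorithm Reformulation}
We work under the following hypothesis on \eqref{Problem}.
\begin{assumption}\label{AssumptionFunction}
The terms $F^0,H^0$ are smooth with constants $L_F,L_H$, the terms $F^1,H^1$ are weakly convex with constants $\gamma_F,\gamma_H$, and $F,H$ are bounded from below.
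\end{assumption}
In \cite{zhou2025}, coercivity, feasibility and the existence of a stationary point are assumed as well.
Theorem~\ref{MainTheorem} does not need them.

Put $\mb w=[\mb x;\mb z]$, $\mb C=[\mb A\ \ \mb B]$ and $f^i(\mb w)=F^i(\mb x)+H^i(\mb z)$ for $i=0,1$.
Let $f=f^0+f^1$ and $f_*=\inf f$.
PPG-ADMM has positive parameters $\rho,\beta,\tau_F,\tau_H$.
We collect the constants of the two blocks in the matrices
\begin{align*}
\mb L&=\diag(L_F\mb I,L_H\mb I),&\bm\Gamma&=\diag(\gamma_F\mb I,\gamma_H\mb I),\\
\mb T&=\diag(\tau_F\mb I,\tau_H\mb I),&\mb R&=\rho\diag(\mb A^\top\mb A,\mb B^\top\mb B).
\end{align*}
The algorithm requires, and we assume throughout, that
\begin{equation}\label{Standing}
\theta:=1-\rho\beta\in(0,1),\quad\mb D:=\mb T-\mb R\succ\mb O,\quad\mb T\succ\bm\Gamma .
\end{equation}
Write $\mb r^k=\mb C\mb w^k-\mb c$.
From an arbitrary $(\mb x^0,\mb z^0,\lam^0)$, PPG-ADMM \cite{zhou2025} iterates
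\begin{subequations}\label{Algorithm}
\begin{align}
\mb x^{k+1}={}&\mathbf{prox}_{F^1}^{\tau_F}\big\{\mb x^k-\tau_F^{-1}[\nabla F^0(\mb x^k)-\theta\mb A^\top\lam^k\notag\\
&\qquad\quad+\rho\mb A^\top(\mb A\mb x^k+\mb B\mb z^k-\mb c)]\big\},\label{UpdateX}\\
\mb z^{k+1}={}&\mathbf{prox}_{H^1}^{\tau_H}\big\{\mb z^k-\tau_H^{-1}[\nabla H^0(\mb z^k)-\theta\mb B^\top\lam^k\notag\\
&\qquad\quad+\rho\mb B^\top(\mb A\mb x^{k+1}+\mb B\mb z^k-\mb c)]\big\},\label{UpdateZ}\\
\lam^{k+1}={}&\theta\lam^k-\rho\mb r^{k+1}.\label{UpdateDual}
\end{align}
\end{subequations}

For $k\geqslant1$, let $\del^k=\mb w^k-\mb w^{k-1}$.
After \eqref{UpdateDual} is substituted, the optimality conditions of the two proximal steps read
\begin{equation}\label{Optimality}
\mb g^k+\mb M\del^k=\mb C^\top\lam^k,\quad
\mb M:=\mb D-\rho\begin{bmatrix}\mb O&\mb A^\top\mb B\\\mb O&\mb O\end{bmatrix},
\end{equation}
for some $\mb g^k\in\nabla f^0(\mb w^{k-1})+\partial f^1(\mb w^k)$.
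Subtract $\theta$ times \eqref{Optimality} from the same equation at $k+1$.
By \eqref{UpdateDual} the multipliers cancel, and for $k\geqslant1$ we are left with
\begin{equation}\label{Recursion}
(\mb g^{k+1}-\theta\mb g^k)+\mb M(\del^{k+1}-\theta\del^k)+\rho\mb C^\top\mb r^{k+1}=\mb 0 .
\end{equation}

\begin{remark}
Equation \eqref{Recursion} can be rearranged as
\begin{align*}
\mb M(\del^{k+1}-\theta\del^k)={}&-\rho\beta(\mb g^{k+1}+\beta^{-1}\mb C^\top\mb r^{k+1})\\
&-\theta(\mb g^{k+1}-\mb g^k).
\end{align*}
This is a heavy-ball step with momentum $\theta$ for the penalty function $f(\mb w)+\frac1{2\beta}\|\mb C\mb w-\mb c\|^2$, together with a gradient difference of the kind that discretizes Hessian damping \cite{alvarez2002}.
It suggests taking the penalty function plus a kinetic term as the Lyapunov function.
\end{remark}

\section{Convergence Analysis}\label{SectionConvergence}
Let $\mb a^k=\mb A(\mb x^k-\mb x^{k-1})$ and $\mb b^k=\mb B(\mb z^k-\mb z^{k-1})$, so that $\mb a^k+\mb b^k=\mb C\del^k=\mb r^k-\mb r^{k-1}$.
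Fix $t>0$, which will be the weight in one use of Young's inequality.
The theorem of \cite{zhou2025} needs only $t=1/2$.
For $k\geqslant1$, define
\begin{align}
\En^k={}&\rho\beta\,[f(\mb w^k)-f_*]+\frac\rho2\|\mb r^k\|^2\notag\\
&+\frac\theta2\|\del^k\|^2_{\mb D+\mb L}+\frac{\theta\rho}{2t}\|\mb b^k\|^2.\label{Energy}
\end{align}
All four terms are finite and nonnegative.

\begin{proposition}\label{PropDescent}
Under Assumption \ref{AssumptionFunction}, for all $k\geqslant1$,
\begin{equation}\label{Descent}
\En^{k+1}\leqslant\En^k-\tfrac12\|\del^{k+1}\|^2_{\mb W_t},
\end{equation}
where $\mb N_t=\rho\diag(t\mb A^\top\mb A,t^{-1}\mb B^\top\mb B)$ and
\[
\mb W_t=2(1-\theta)\mb D+\mb R-\theta\mb N_t-(1+\theta)(\mb L+\bm\Gamma).
\]
\end{proposition}
\begin{IEEEproof}
We omit the superscript $k+1$.
The inner product of \eqref{Recursion} with $\del$ is
\begin{align}
0={}&\langle\mb g-\theta\mb g^k,\del\rangle+\langle\mb D(\del-\theta\del^k),\del\rangle\notag\\
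&+\rho\big[\langle\mb r,\mb a+\mb b\rangle-\langle\mb a,\mb b\rangle+\theta\langle\mb a,\mb b^k\rangle\big].\label{Pairing}
\end{align}
For the first term, write $\mb g-\theta\mb g^k=(1-\theta)\mb g+\theta(\mb g-\mb g^k)$ and apply Lemma \ref{LemmaBlock} to each block:
\begin{align*}
\langle\mb g-\theta\mb g^k,\del\rangle\geqslant{}&\rho\beta[f(\mb w)-f(\mb w^k)]+\tfrac\theta2\big(\|\del\|_{\mb L}^2-\|\del^k\|_{\mb L}^2\big)\\
&-\tfrac{1+\theta}2\|\del\|^2_{\mb L+\bm\Gamma}.
\end{align*}
For the second, $\|\del-\del^k\|_{\mb D}^2\geqslant0$ gives
\[
\langle\mb D(\del-\theta\del^k),\del\rangle\geqslant\tfrac\theta2\big(\|\del\|_{\mb D}^2-\|\del^k\|_{\mb D}^2\big)+(1-\theta)\|\del\|_{\mb D}^2 .
\]
For the third, use
\begin{align*}
2\langle\mb r,\mb a+\mb b\rangle-2\langle\mb a,\mb b\rangle&=\|\mb r\|^2-\|\mb r^k\|^2+\|\mb a\|^2+\|\mb b\|^2,\\
2\langle\mb a,\mb b^k\rangle&\geqslant-t\|\mb a\|^2-t^{-1}\|\mb b^k\|^2 .
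\end{align*}
They show that the third term of \eqref{Pairing} is at least
\[
\tfrac\rho2\big(\|\mb r\|^2-\|\mb r^k\|^2\big)+\tfrac{\theta\rho}{2t}\big(\|\mb b\|^2-\|\mb b^k\|^2\big)+\tfrac12\|\del\|^2_{\mb R-\theta\mb N_t}.
\]
The three lower bounds add up to $\En^{k+1}-\En^k+\frac12\|\del\|_{\mb W_t}^2$.
\end{IEEEproof}

Together with \eqref{Standing}, the next assumption is exactly the parameter condition of \cite{zhou2025}.

\begin{assumption}\label{AssumptionParameters}
For some $d>\frac{(1-\rho\beta)(2-\rho\beta)}{4\rho\beta}$,
\begin{align*}
\tau_F\mb I&\succ2d\rho\mb A^\top\mb A+[(4d+3)L_F+(4d+1)\gamma_F]\mb I,\\
\tau_H\mb I&\succ8d\rho\mb B^\top\mb B+[(4d+3)L_H+(4d+1)\gamma_H]\mb I.
\end{align*}
\end{assumption}

\begin{proposition}\label{PropPositive}
Assumption \ref{AssumptionParameters} implies $\mb W_{1/2}\succ\mb O$.
\end{proposition}
\begin{IEEEproof}
Let $\mb N=\mb N_{1/2}$.
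The assumption gives $\mb T\succ4d\mb N+(4d+1)(\mb L+\bm\Gamma)$ and $4d(1-\theta)>\theta$.
Hence $\mb S:=(1-\theta)\mb T-\theta\mb N-\mb L-\bm\Gamma\succ\mb O$.
Since $\mb T=\mb D+\mb R$,
\[
\mb W_{1/2}=(1+\theta)\mb S+(1-\theta)^2\mb D+\theta^2(\mb R+\mb N),
\]
which is positive definite.
\end{IEEEproof}

We use the two notions of stationarity from \cite{zhou2025}.

\begin{definition}\label{DefKKT}
Suppose that $(\mb x,\mb z,\lam)$ satisfies
\begin{subequations}\label{Stationarity}
\begin{align}
\dist(\mb 0,\nabla F^0(\mb x)+\partial F^1(\mb x)-\mb A^\top\lam)&\leqslant\epsilon,\label{StationarityX}\\
\dist(\mb 0,\nabla H^0(\mb z)+\partial H^1(\mb z)-\mb B^\top\lam)&\leqslant\epsilon.
\end{align}
\end{subequations}
It is an $\epsilon$-KKT (Karush--Kuhn--Tucker) point if also $\|\mb A\mb x+\mb B\mb z-\mb c\|\leqslant\epsilon$, and an $\epsilon$-AKKT (approximate KKT) point if also $\|\mb A\mb x+\mb B\mb z-\mb c+\beta\lam\|\leqslant\epsilon$.
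\end{definition}

\begin{theorem}\label{MainTheorem}
Let Assumptions \ref{AssumptionFunction} and \ref{AssumptionParameters} hold.
There are finite constants $\zeta>0$ and $\hat{\mathcal P}$, determined by the problem, the parameters and the starting point, such that
\begin{equation}\label{DualBound}
\tfrac12\beta(1-\rho\beta)\|\lam^k\|^2\leqslant\hat{\mathcal P}\quad\text{for all }k\geqslant0,
\end{equation}
and for each integer $K\geqslant1$ there is $1\leqslant j\leqslant K$ with the following properties for all $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $K\geqslant\zeta^2/\epsilon^2$, then $(\mb x^{j+1},\mb z^{j+1},\lam^{j+1})$ is an $\epsilon$-AKKT point.
\item[(ii)] If $\beta=1/K$ and $K\geqslant(\zeta+\sqrt{2\hat{\mathcal P}})^2/\epsilon^2+\rho$, then it is an $\epsilon$-KKT point.
\end{enumerate}
Any $\hat{\mathcal P}$ satisfying \eqref{DualBound} may be used in (ii).
Assumption \ref{AssumptionParameters} may be replaced by the weaker condition that $\mb W_t\succ\mb O$ for some $t>0$.
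\end{theorem}
\begin{IEEEproof}
By Proposition \ref{PropPositive}, we can fix $t,\mu>0$ with $\mb W_t\succeq\mu\mb I$.
Summing \eqref{Descent} and using the nonnegativity of the terms in \eqref{Energy}, we get
\begin{equation}\label{Sums}
\sum_{k\geqslant2}\|\del^k\|^2\leqslant\frac{2\En^1}\mu,\qquad\sup_{k\geqslant1}\|\mb r^k\|^2\leqslant\frac{2\En^1}\rho .
\end{equation}

(i) \textbf{The AKKT Residuals}.
By \eqref{Optimality}, the vector $\mb e^k=\nabla f^0(\mb w^k)-\nabla f^0(\mb w^{k-1})-\mb M\del^k$ lies in $\nabla f^0(\mb w^k)+\partial f^1(\mb w^k)-\mb C^\top\lam^k$.
So at iterate $k$ both distances in \eqref{Stationarity} are at most
\begin{equation}\label{ResidualE}
\|\mb e^k\|\leqslant\kappa\|\del^k\|,\qquad\kappa:=\|\mb L\|+\|\mb M\|.
\end{equation}
The remaining residual is $\mb s^k=\mb r^k+\beta\lam^k$.
By \eqref{UpdateDual}, $\mb s^{k+1}=\theta\mb s^k+\theta\mb C\del^{k+1}$.
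Convexity of $\|\cdot\|^2$, with weights $\theta$ and $1-\theta=\rho\beta$, gives
\[
\|\mb s^{k+1}\|^2\leqslant\theta\|\mb s^k\|^2+\frac{\theta^2}{\rho\beta}\|\mb C\del^{k+1}\|^2 .
\]
Sum this over $k=1,\dots,K$, move the terms $\theta\|\mb s^k\|^2$ with $k\geqslant2$ to the left, and divide by $\rho\beta$.
With \eqref{Sums} and \eqref{ResidualE}, this yields
\[
\sum_{k=2}^{K+1}\big(\|\mb e^k\|^2+\|\mb s^k\|^2\big)\leqslant\frac{\|\mb s^1\|^2}{\rho\beta}+\Big(\kappa^2+\frac{\|\mb C\|^2}{\rho^2\beta^2}\Big)\frac{2\En^1}\mu .
\]
Choose $\zeta>0$ with $\zeta^2$ at least the right-hand side.
Then some $1\leqslant j\leqslant K$ has $\|\mb e^{j+1}\|^2+\|\mb s^{j+1}\|^2\leqslant\zeta^2/K$, which proves (i).

(ii) \textbf{The Constraint Violation}.
By \eqref{UpdateDual}, $\beta\lam^{k+1}$ is a convex combination of $\beta\lam^k$ and $-\mb r^{k+1}$.
Thus \eqref{Sums} gives $\beta\|\lam^k\|\leqslant\max\{\beta\|\lam^0\|,\sqrt{2\En^1/\rho}\}$ for all $k$, and \eqref{DualBound} holds with $\hat{\mathcal P}=\max\{\beta\|\lam^0\|^2/2,\En^1/(\rho\beta)\}$.
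If $\beta=1/K$, then $K>\rho$ by \eqref{Standing}.
For any $\hat{\mathcal P}$ satisfying \eqref{DualBound} and the same $j$ as above,
\[
\|\mb r^{j+1}\|\leqslant\|\mb s^{j+1}\|+\beta\|\lam^{j+1}\|\leqslant\frac{\zeta+\sqrt{2\hat{\mathcal P}}}{\sqrt{K-\rho}} .
\]
The right-hand side also bounds $\|\mb e^{j+1}\|$, and it is at most $\epsilon$ under the condition in (ii).
\end{IEEEproof}

\begin{remark}
The qualitative conclusions of \cite{zhou2025} follow at once.
We have $\del^k\to\mb 0$ and $\lam^{k+1}-\lam^k=-\rho\mb s^{k+1}/\theta\to\mb 0$.
Also $f(\mb w^k)\leqslant f_*+\En^1/(\rho\beta)$ for $k\geqslant1$, so the primal iterates are bounded when $F$ and $H$ are coercive.
\end{remark}

\section{Application: Choosing the Perturbation}
Both here and in \cite{zhou2025}, the constants $\zeta$ and $\hat{\mathcal P}$ depend on $\beta$.
The condition on $K$ in Theorem \ref{MainTheorem}(ii) is therefore implicit.
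The next example shows that no proof can remove this dependence.

\begin{proposition}\label{PropExample}
Let $F=F^0=\frac12\|\cdot\|^2$ on $\mathbb R^2$ and $H=H^0=\frac12|\cdot|^2$ on $\mathbb R$, with the constraint $x_2+z=0$.
Start from $\mb x^0=[1;0]$ and $z^0=\lambda^0=0$.
For every $K\geqslant1$ and all parameters satisfying \eqref{Standing} and Assumption \ref{AssumptionParameters} with $\beta=1/K$, the distance in \eqref{StationarityX} is at least $e^{-12}$ at every iterate $k\leqslant K+1$.
In particular, $\zeta\geqslant e^{-12}\sqrt K$.
\end{proposition}
\begin{IEEEproof}
The coordinate $x_1$ is absent from the constraint, so the distance is at least $|x_1^k|$, where $x_1^k=(1-1/\tau_F)^k$.
The parameter conditions give $\tau_F>3$, $\tau_F>2d\rho>\theta K/2$ and $\tau_F>\rho=(1-\theta)K$.
The last two imply $3\tau_F>K$.
Hence $x_1^k\geqslant e^{-2k/\tau_F}\geqslant e^{-12}$ for $k\leqslant2K$.
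\end{IEEEproof}

The cause is that Assumption \ref{AssumptionParameters} forces step sizes of order $\beta$.
Taking $t=1$ in Proposition \ref{PropDescent} gives
\begin{equation}\label{Wone}
\mb W_1=\rho\beta(\mb T+\mb D)-(1+\theta)(\mb L+\bm\Gamma),
\end{equation}
which allows step sizes of order $\sqrt\beta$.

\begin{proposition}\label{PropComplexity}
Let Assumption \ref{AssumptionFunction} hold.
Suppose that $\mb C\mb w^0=\mb c$, $\lam^0=\mb 0$, and that there exists $\mb g^0\in\nabla f^0(\mb w^0)+\partial f^1(\mb w^0)$.
Put $\ell=\|\mb L+\bm\Gamma\|$, fix $\sigma>\|\mb C\|^2+4\ell$, and let $E=f(\mb w^0)-f_*+32\|\mb g^0\|^2/\sigma$.
Given $\epsilon>0$, take $\eta\in(0,1)$ with $(2+36\sigma)E\eta^2\leqslant\epsilon^2$ and set
\[
\beta=\eta^2,\qquad\rho=1/\eta,\qquad\tau_F=\tau_H=\tau:=\sigma/\eta .
\]
Then $(\mb x^{j+1},\mb z^{j+1},\lam^{j+1})$ is an $\epsilon$-KKT point for some $1\leqslant j\leqslant\lceil\eta^{-3}\rceil$.
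\end{proposition}
\begin{IEEEproof}
We have $\rho\beta=\eta$, $\tau>\rho\|\mb C\|^2$ and $\tau>4\ell$.
So \eqref{Standing} holds, $\kappa\leqslant3\tau$, and by \eqref{Wone} we may take $t=1$ and $\mu=\sigma/2$.

We first bound $\En^1$.
Since $\lam^1=-\rho\mb C\del^1$, pairing \eqref{Optimality} with $\del^1$ gives
\[
\langle\mb g^1,\del^1\rangle=-\tau\|\del^1\|^2-\rho\langle\mb a^1,\mb b^1\rangle\leqslant-\tfrac\tau2\|\del^1\|^2 .
\]
Apply Lemma \ref{LemmaBlock} to each block, with $y^-=y$ the starting point.
Inequality \eqref{Block1} gives $f(\mb w^1)\leqslant f(\mb w^0)$.
Inequality \eqref{Block2} gives $\langle\mb g^1,\del^1\rangle\geqslant-\|\mb g^0\|\|\del^1\|-\frac\tau4\|\del^1\|^2$, so $\|\del^1\|\leqslant4\|\mb g^0\|/\tau$.
For $k=1$, the last three terms of \eqref{Energy} total at most $2\tau\|\del^1\|^2$.
Therefore $\En^1\leqslant\eta E$.

Now \eqref{Sums} and \eqref{ResidualE} give $\|\mb r^k\|^2\leqslant2E\eta^2\leqslant\epsilon^2$ for all $k\geqslant1$, and $\sum_{k\geqslant2}\|\mb e^k\|^2\leqslant36\sigma E/\eta$.
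One of the first $\lceil\eta^{-3}\rceil$ terms of this sum is at most $36\sigma E\eta^2\leqslant\epsilon^2$.
\end{IEEEproof}

Taking $\eta$ proportional to $\epsilon$ gives $\mathcal O(1/\epsilon^3)$ iterations of the unmodified scheme \eqref{Algorithm}.
This order is already known for other methods.
Examples are a penalty method with inner accelerated loops, which needs no feasible start \cite{kong2019}, a dampened ADMM under a Slater-type condition \cite{kong2021}, and an inertial ADMM with one Lipschitz continuous block \cite{jin2026}.

\section{Conclusion}
Once its multiplier is eliminated, PPG-ADMM is an inertial method for a quadratic penalty function.
Its convergence theorem then follows from the decrease of one nonnegative energy.
The same inequality holds without coercivity and on a larger parameter range, and it yields an explicit choice of the perturbation for reaching an $\epsilon$-KKT point from a feasible start.

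\end{document}
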